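# Lowering the fiducial efficiency ceiling, and a sharp information bound in the plane

Claude

*Autonomous unpublished manuscript*

## Abstract

The fiducial efficiency ceiling of Raner (2026b) is the possibility contour of least volume compatible with a given smooth, fully identified association. This paper asks how much can be gained by changing the association while keeping the model. Measured by volume, the gain is unlimited. Every infinitely differentiable, fully identified association of dimension at least two can be replaced by one whose ceiling has arbitrarily small concentration loss at all observations simultaneously.

Measured by proximity to the true parameter, the gain in dimension two has a sharp limit. Suppose that the sample space is the plane and that the score and the association satisfy a first-moment tail condition. Then the expected fiducial density at the true parameter is at most the area of a convex body determined by the law of the score. In particular, it is at most $\sqrt{\det I(\theta)}/(2\pi)$, where $I$ is the Fisher information. No unbiasedness, equivariance or coverage property is assumed. The constant is best possible, and the area is the exact supremum for unimodal location families with smooth, homothetic, convex level sets. For a bivariate normal mean, the supremum is $\pi/2$ times the value for the usual association. With three or more parameters, the supremum is infinite in every model that has an association of the above smoothness and invertibility.

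**Keywords:** Inferential models, generalized fiducial inference, pivotal quantities, information inequality, isoperimetric inequality.

## 1 Introduction

An inferential model (IM) in the sense of Martin and Liu (2013) rests on two choices. One is an association $X=a(\theta,U)$, which represents the sampling model through an auxiliary variable of known distribution. The other is a possibility contour used to predict that variable. Raner (2026b) studies the second choice for a smooth, fully identified association. His criterion is concentration loss, the volume under the contour reported on the parameter space. At each observation, the best auxiliary-compatible contour has the fiducial highest-density regions as its cuts. He calls it the *efficiency ceiling* and uses it to guide and benchmark several valid constructions.

The ceiling is optimal only for the given association. This is no restriction for a scalar parameter, since the model then determines the fiducial distribution. For vector parameters, Mauldon (1955) and Tukey (1957) showed that it does not; see also Brillinger (1962). Tukey gave a one-parameter family of smoothly invertible pivots for a bivariate normal mean, all with different fiducial distributions. These examples show that the association matters. We study how much it can matter.

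Our first result is that the ceiling has no positive lower bound. In dimension $d\geq2$, any infinitely differentiable, fully identified association can be modified so that the model is unchanged and the ceiling has loss at most $\varepsilon$ at every observation. The modification can also preserve the fiducial probability of every cell in a prescribed fine grid. The reduction in volume therefore comes entirely from rearranging mass on a small scale.

A more demanding question is whether the association can bring fiducial mass closer to the truth. Let $r_x$ denote the fiducial density, and consider

$$\Lambda_a(\theta)=E_\theta\{r_X(\theta)\}.$$

The analogous quantity for a posterior density can be made arbitrarily large at a chosen $\theta$ by concentrating the prior there. Our main result is that a two-dimensional fiducial density cannot behave in this way. When the sample space is $\mathbb R^2$, and under a first-moment tail condition,

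$$\Lambda_a(\theta)\;\leq\;|K_\theta|\;\leq\;\frac{\sqrt{\det I(\theta)}}{2\pi}.\tag{1}$$

Here $|K_\theta|$ is the area of a convex body built from the distribution of the score, so both bounds depend only on the model. We know of no earlier bound of this kind that is uniform over pivots in more than one dimension.

For a standard bivariate normal mean, the usual association gives $1/(4\pi)$, and the supremum under the tail condition is exactly $1/8$. Under the same condition, every auxiliary-compatible contour has quadratic Choquet risk above $1/3$ at every parameter value. The reason for (1) is topological, and no finite bound holds when $d\geq3$.

Several ideas are borrowed. The first construction uses volume-preserving oscillations, as in the convex integration of Müller and Šverák (1999). The proof of (1) adapts Gromov's (1986) proof of the isoperimetric inequality by the map of Knothe (1957), with orbits of vector fields in place of coordinate lines. The body $K_\theta$ is modelled on the optimal Sobolev body of Lutwak, Yang and Zhang (2006).

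Analytically, (1) bounds the integrated determinant of a matrix field by its divergence. Serre (2018) proved such a bound for symmetric positive semidefinite fields. Guerra, Raiţă and Schrecker (2021, Theorem A) and De Philippis and Pigati (2026, Theorem 1.6) proved planar product bounds for fields with nonnegative diagonal entries. The field of an association need have neither property. Our version dispenses with both and holds for every convex gauge. Unlike those results, it requires a smooth field whose determinant never vanishes.

Section 2 fixes the setting, and Section 3 lowers the ceiling. Section 4 proves the information bound, and Section 5 establishes its sharpness. Section 6 treats the bivariate normal mean, and Section 7 records what remains open.

## 2 Background

### 2.1 Regular associations

Let $\mathcal X$, $\Theta$ and $\mathcal U$ be connected open subsets of $\mathbb R^d$, and let $P_U$ have a smooth positive density $f_U$ on $\mathcal U$. Throughout, *smooth* means infinitely differentiable.

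**Definition 2.1.** An association $X=a(\theta,U)$ is *regular* if $a:\Theta\times\mathcal U\to\mathcal X$ is smooth and all the maps $a(\theta,\cdot)$ and $a(\cdot,u)$ are diffeomorphisms onto $\mathcal X$.

This is the fully identified setting of Raner (2026b), with stronger smoothness. We write $u_{x,\theta}$ and $\theta_x(u)$ for the solutions of $x=a(\theta,u)$. By the implicit function theorem, regularity is equivalent to the pivot $u_{x,\theta}$ being smooth and a diffeomorphism onto $\mathcal U$ in each argument. The law $P_\theta$ of $X$ then has a smooth positive density $p_\theta$.

If $T_\theta$ is a smooth family of $P_U$-preserving diffeomorphisms, then $T_\theta(u_{x,\theta})$ is another pivot for the same model. Only its invertibility in $\theta$ needs checking, for which we use a form of Hadamard's theorem.

**Lemma 2.2.** *Let $O\subseteq\mathbb R^d$ be open. Suppose that $g:O\to\mathbb R^d$ is smooth, has nonsingular derivative, and is the identity outside a compact subset of $O$. Then $g$ is a diffeomorphism of $O$ onto itself.*

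*Proof.* The extension of $g$ by the identity is a proper local diffeomorphism of $\mathbb R^d$. It is therefore a covering map, and hence a diffeomorphism. It fixes the complement of $O$ pointwise, so it maps $O$ onto $O$. ∎

### 2.2 The fiducial distribution and the ceiling

Define the *velocity matrix* and its absolute determinant by

$$V_\theta(x)=(D_\theta a)(\theta,u_{x,\theta}),\qquad J_\theta(x)=|\det V_\theta(x)|.$$

The fiducial distribution $R_x$ is the law of $\theta_x(U)$. A change of variables gives its density (Hannig et al., 2016):

$$r_x(\theta)=f_U(u_{x,\theta})\,|\det D_\theta u_{x,\theta}|=p_\theta(x)J_\theta(x).$$

When $d=1$, the pivot is monotone in $x$, so $r_x(\theta)=|\partial_\theta P_\theta(X\leq x)|$ for every regular association.

A contour $\pi_x:\Theta\to[0,1]$ has cuts $C_\alpha(x)=\{\vartheta:\pi_x(\vartheta)\geq\alpha\}$. It is *auxiliary-compatible* if $R_x\{C_\alpha(x)\}\geq1-\alpha$ for all $\alpha$. This is Raner's condition, transported to $\Theta$ by $\theta_x$. A Borel set $B$ misses every cut of level above $\sup_B\pi_x$, so compatibility implies

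$$R_x(B)\leq\sup_{\vartheta\in B}\pi_x(\vartheta).\tag{2}$$

Let $\nu(d\vartheta)=v(\vartheta)\,d\vartheta$, with $v$ continuous and positive, and put $r_x^\nu=r_x/v$. The concentration loss of $\pi_x$ is $\int\pi_x\,d\nu=\int_0^1\nu\{C_\alpha(x)\}\,d\alpha$. The ceiling is

$$\pi_x^{\rm ceil}(\vartheta)=R_x\{\eta:r_x^\nu(\eta)\leq r_x^\nu(\vartheta)\},$$

and we denote its loss by $L_a(x)$. It is always compatible. When the fiducial density has no ties, it minimizes loss among compatible contours (Raner, 2026b, Theorem 3.1 and Proposition 5.1). None of our results needs an assumption about ties.

### 2.3 Fiducial accuracy

Generate $X$ from $P_\theta$ and then draw a parameter from $R_X$. The draw has density $\vartheta\mapsto E_\theta\{r_X(\vartheta)\}$. We call its value at the truth the *fiducial accuracy*:

$$\Lambda_a(\theta)=E_\theta\{r_X(\theta)\}=\int_{\mathcal X}p_\theta(x)^2J_\theta(x)\,dx.\tag{3}$$

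**Example.** For $X\sim N_2(\theta,I_2)$, the association $X=\theta+U$ has $V_\theta=I_2$ and $\Lambda_a=1/(4\pi)$. With Lebesgue volume, its ceiling is $\exp(-|x-\vartheta|^2/2)$. This contour is sampling valid and has loss $2\pi$.

## 3 Lowering the ceiling

Since $s\,1\{s\leq t\}\leq\sqrt{st}$ for $s,t\geq0$, the loss of the ceiling satisfies

$$L_a(x)=\iint r_x^\nu(\eta)\,1\{r_x^\nu(\eta)\leq r_x^\nu(\vartheta)\}\,\nu(d\eta)\,\nu(d\vartheta)\leq\Big(\int_\Theta\sqrt{r_xv}\;d\vartheta\Big)^2.\tag{4}$$

The right side is small if the fiducial mass sits in thin spikes. We create them with a rapidly oscillating shear of the auxiliary space. For fixed $\theta$, the shear preserves $P_U$. For fixed $x$, the dependence of its phase on $\theta$ makes it compress and expand.

By a *tiling* of an open set we mean a locally finite cover by compact cubes that lie in the set and have disjoint interiors.

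**Theorem 3.1 (No positive lower bound for the ceiling).** *Let $a$ be regular with $d\geq2$, and let $\varepsilon>0$. There is a regular association $a'$, with the same model and auxiliary law, such that*

$$L_{a'}(x)\leq\varepsilon\qquad\text{for every }x\in\mathcal X.$$

*Given a tiling of $\Theta$, one can also arrange that $a$ and $a'$ give each tile the same fiducial probability at every $x$.*

*Proof.* Let $\beta(\theta,u)$ be the gradient at $u$ of the first coordinate of $\theta_x(\cdot)$, evaluated with $x=a(\theta,u)$. It is smooth and nowhere zero. Form the products of the given tiles with those of a tiling of $\mathcal U$, and subdivide each product finitely often. We obtain a locally finite family of boxes $Q_1,Q_2,\ldots$ with disjoint interiors, on each of which some fixed coordinate of $\beta$ does not vanish.

*Construction on one box.* Let $Q=A\times B$ be one of these boxes, with $\beta_i\neq0$ on $Q$, and fix $j\neq i$. Put

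$$\Gamma_x(u)=(\theta_x(u),u),\qquad O_x=\Gamma_x^{-1}(\operatorname{int}Q)\subseteq B.$$

The set $O_x$ is empty unless $x$ lies in the compact set $a(Q)$. All estimates below are therefore uniform in $x$.

Given $\eta>0$, choose a smooth 1-periodic function $G$ with

$$1+G''>0,\qquad\int_0^1\sqrt{1+G''}\leq\eta.$$

It suffices to take for $1+G''$ a positive periodic function of mean one with nearly all its mass in a narrow spike. Next choose a smooth $\chi:Q\to[0,1]$, compactly supported in the interior of $Q$, such that

$$\big|\{u\in O_x:\chi(\Gamma_xu)<1\}\big|\leq\frac{\eta}{\max\sqrt{1+G''}}\qquad\text{for all }x.\tag{5}$$

This holds if $\chi=1$ outside a thin enough collar of $\partial Q$, because $\det D_\theta u_{x,\theta}$ is bounded on $a(Q)\times A$.

For large $\lambda$, set $\varphi=\theta_1+u_j$ and

$$\psi=\lambda^{-2}\frac{\chi f_U}{\beta_i}\,G(\lambda\varphi),\qquad W=\frac{(\partial_{u_j}\psi)\,e_i-(\partial_{u_i}\psi)\,e_j}{f_U}.$$

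Then $\operatorname{div}_u(f_UW)=0$, so the time-one map $T_\theta$ of the field $W(\theta,\cdot)$ preserves $P_U$. Direct differentiation gives $W=O(\lambda^{-1})$, $W_j=O(\lambda^{-2})$ and

$$D_{(\theta,u)}W=\frac{\chi}{\beta_i}\,G''(\lambda\varphi)\,e_i\,(\nabla\varphi)^{\mathsf T}+O(\lambda^{-1}).$$

Consider the field $(0,W)$ on $\mathbb R^{2d}$. During one unit of time, both the position and the phase $\lambda\varphi$ change by $O(\lambda^{-1})$. Its variational equation thus has coefficient matrix $N+O(\lambda^{-1})$, where $N$ is the leading term above, frozen at the initial point. Since $\varphi$ does not involve $u_i$, we have $N^2=0$. By Grönwall's inequality, the time-one map has derivative $I+N+O(\lambda^{-1})$.

Put $g_x(u)=T_{\theta_x(u)}(u)$. The gradient of $\varphi\circ\Gamma_x$ is $\beta+e_j$. Evaluating all functions at $\Gamma_x(u)$, we get

$$Dg_x=I+\frac{\chi}{\beta_i}\,G''(\lambda\varphi)\,e_i(\beta+e_j)^{\mathsf T}+O(\lambda^{-1}),\qquad\det Dg_x=1+\chi G''(\lambda\varphi)+O(\lambda^{-1}).$$

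The determinant is positive for large $\lambda$. By Lemma 2.2, $g_x$ is then a diffeomorphism of $O_x$.

*The estimate on one box.* The new pivot is $T_\theta(u_{x,\theta})=g_x(u_{x,\theta})$. Its fiducial density $r'_x$ satisfies

$$r'_x(\theta_x(u))=r_x(\theta_x(u))\,\frac{f_U(g_x(u))}{f_U(u)}\,\det Dg_x(u).$$

By compactness and (5), there is a constant $C$, depending only on $Q$, $a$, $f_U$ and $v$, with

$$\int_{\theta_x(O_x)}\sqrt{r'_xv}\;d\vartheta\leq C\Big\{\int_{O_x}\chi\sqrt{1+G''(\lambda\varphi)}\;du+\eta+O(\lambda^{-1/2})\Big\}.$$

Write $\sqrt{1+G''}=c+H'$, where $c\leq\eta$ and $H$ is periodic. Along the graph $\Gamma_x$,

$$H'(\lambda\varphi)=(\lambda\beta_i)^{-1}\,\partial_{u_i}\{H(\lambda\varphi\circ\Gamma_x)\}.$$

One integration by parts shows that the integral in braces is at most $\eta|B|+O(\lambda^{-1})$. For $Q=Q_n$, we may therefore choose first $\eta$ and then $\lambda$ so that the left side is at most $2^{-n}\sqrt\varepsilon$ for every $x$.

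*Combining the boxes.* The fields built on the different boxes have disjoint, locally finite, compact supports. Their sum generates a smooth family $T_\theta$ of $P_U$-preserving diffeomorphisms. The corresponding $g_x$ maps each set $O_x^{(n)}$ diffeomorphically onto itself and is the identity near all other points. The new pivot therefore defines a regular association $a'$ for the same model.

The sets $\theta_x(O_x^{(n)})$ cover $\Theta$ up to a null set. Hence $\int\sqrt{r'_xv}\leq\sqrt\varepsilon$, and (4) gives the bound. Finally, the original pivot maps any given tile onto a union of sets $O_x^{(n)}$ and fixed points of $g_x$. This union is invariant under $g_x$, so the tile keeps its fiducial probability. ∎

Valid IMs cannot follow the ceiling down. Sampling validity means that $P_\vartheta\{\pi_X(\vartheta)<\alpha\}\leq\alpha$ for all $\vartheta$ and $\alpha$, and it implies $E_\vartheta\pi_X(\vartheta)\geq1/2$. The concentration risk of a valid contour at $\theta$ is therefore at least

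$$\int\big(\tfrac12-\|P_\theta-P_\vartheta\|_{\rm TV}\big)_+\,\nu(d\vartheta).$$

This is positive by Scheffé's lemma and does not involve the association. In every model covered by Theorem 3.1, the ratio of the best valid risk to the ceiling risk can thus be made arbitrarily large.

## 4 An information bound in the plane

### 4.1 The score body

Let $d=2$ and $\mathcal X=\mathbb R^2$. Any simply connected sample space can be brought to this form by a diffeomorphism, which changes neither $\Lambda_a$ nor the law of the score. Fix $\theta$ and omit it from $p$, $V$ and $J$. Write $S=\nabla_\theta\log p_\theta(X)$. Our tail condition is

$$E_\theta|S|<\infty,\qquad E_\theta\frac{\|V(X)\|}{1+|X|}<\infty.\tag{T}$$

The second part holds, for example, if the velocity grows at most linearly in $x$.

For a convex body $K\subset\mathbb R^2$, let $|K|$ be its area and $h_K(s)=\max_{t\in K}\langle s,t\rangle$ its support function. Suppose that $S$ has mean zero and is not confined to a line. Then the measure

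$$\mu(B)=E_\theta\big[\,|S|\,1\{S/|S|\in B\}\big]$$

on the unit circle has barycentre zero and is not carried by an antipodal pair. By Minkowski's existence theorem, there is a convex body $K_\theta$, unique up to translation, for which $\mu(B)$ is the length of the part of the boundary with outer normal in $B$. We call it the *score body*. Minkowski's inequality states that

$$E_\theta h_K(S)=\int h_K\,d\mu\;\geq\;2\sqrt{|K|\,|K_\theta|},\tag{6}$$

with equality for $K=K_\theta$. See Schneider (2014, Sections 7.2 and 8.2) for both results.

**Theorem 4.1 (Planar information bound).** *Let $a$ be a regular association with sample space $\mathbb R^2$, and suppose that (T) holds at $\theta$. Then, for every convex body $K$,*

$$\Lambda_a(\theta)\leq\frac{\{E_\theta h_K(S)\}^2}{4|K|}.\tag{7}$$

*The score body exists, and $\Lambda_a(\theta)\leq|K_\theta|$. If $I(\theta)=E_\theta(SS^{\mathsf T})$ is finite, then also $|K_\theta|\leq\sqrt{\det I(\theta)}/(2\pi)$.*

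For the association $X=\theta+U$, (7) is the anisotropic Sobolev inequality for $f_U$. The theorem says that the same bound holds however the association is chosen, subject to (T).

### 4.2 Integration along orbits

Let $V_1,V_2$ be the columns of $V$. Regularity makes them linearly independent at every point. Differentiating $E_\theta\phi(X)=E\phi\{a(\theta,U)\}$ for smooth, compactly supported $\phi$ gives the continuity equations

$$\operatorname{div}(pV_k)=-pS_k,\qquad k=1,2.\tag{8}$$

The topology of the plane enters through the following classical facts.

**Lemma 4.2.** *Let $Y$ be a smooth vector field on $\mathbb R^2$ without zeros. Let $\Phi_t$ be its local flow, and put $\Delta_t=\det D\Phi_t$.*

*(a) Every maximal orbit is injective and tends to infinity at both ends. Its complement has two components, one on each side.*

*(b) Let $c$ be a smooth curve, defined on an open interval and everywhere transverse to $Y$. Then $c$ meets each orbit at most once. The map $(s,t)\mapsto\Phi_t(c(s))$ is a diffeomorphism onto the union of the orbits that meet $c$, with absolute Jacobian $\Delta_t(c(s))\,|\det(c'(s),Y(c(s)))|$.*

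*Proof.* Part (a) is the standard consequence of the Poincaré–Bendixson and Jordan theorems; see Haefliger and Reeb (1957). For (b), the sign of $\det(c',Y)$ is constant. All crossings of a given orbit therefore go from the same side to the other, and there can be only one. The map is thus injective. Its Jacobian follows from $Y\circ\Phi_t=D\Phi_t\,Y$. ∎

**Lemma 4.3.** *Assume (T), and fix $k\in\{1,2\}$. Let $T$ be a bounded Borel function and $g\geq0$ a Borel function. Suppose that along every orbit of $V_k$ the function $T$ is nondecreasing, with time derivative at least $g$ almost everywhere. Then*

$$E_\theta\,g(X)\leq E_\theta\{T(X)S_k\}.$$

*Proof.* Countably many open sets of the kind in Lemma 4.2(b) cover the plane. Taking successive differences partitions the plane into Borel sets, each of which is a union of orbits inside one such coordinate system. It suffices to prove the inequality on each piece.

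Let $x(s,t)$ be the point with coordinates $(s,t)$, and let $q(s,t)$ be $p$ times the Jacobian. Liouville's formula and (8) give $\partial_tq=-S_kq$. By (T) and Fubini's theorem, for almost every $s$,

$$\int|\partial_tq|\,dt<\infty,\qquad\int q\,\frac{|\partial_tx|}{1+|x|}\,dt<\infty.$$

The first condition shows that $q$ has a limit at each end of the orbit. Since $|x|\to\infty$ there, the integral of $|\partial_tx|/(1+|x|)$ diverges at each end. The second condition then forces both limits to be zero. Stieltjes integration by parts now gives

$$\int TS_k\,q\,dt=-\int T\,\partial_tq\,dt=\int q\,dT\geq\int g\,q\,dt.$$

Integration over $s$ completes the proof. ∎

### 4.3 Proof of the bound

We construct a map $(T_1,T_2)$ from the sample space into $K$. Its first coordinate records how much mass lies on one side of the $V_2$-orbit through a point. Its second records the position of the point along that orbit.

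*Proof of Theorem 4.1.* Let $\rho=\min(p^2J,np)$ and $M=\int\rho$. The function $\rho$ is continuous, positive and integrable. By (3), $M\uparrow\Lambda_a(\theta)$ as $n\to\infty$. It suffices for (7) to show that $2\sqrt{|K|M}\leq E_\theta h_K(S)$.

Let $\Phi_t$ and $\Delta_t$ refer to the field $V_2$, and let $\ell(x)$ be its orbit through $x$. Define

$$m(x)=\int\rho(\Phi_tx)\,\Delta_t(x)\,dt\in(0,\infty],$$

where the integral runs over the whole time interval of the orbit. Let $m^-(x)$ be the same integral over $t<0$. Both functions are lower semicontinuous, hence Borel.

The identity $\Delta_{s+t}(x)=\Delta_t(\Phi_sx)\Delta_s(x)$ gives $m(\Phi_sx)=m(x)/\Delta_s(x)$. Thus $\{m=\infty\}$ is a union of $V_2$-orbits. Put $H=0$ on this set and $H=m^-/m$ elsewhere. When $m(x)<\infty$, the same identity gives

$$H(\Phi_sx)=\frac1{m(x)}\int_{t<s}\rho(\Phi_tx)\,\Delta_t(x)\,dt,\qquad\frac{d}{ds}H(\Phi_sx)=\frac{\rho}{m}(\Phi_sx).\tag{9}$$

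The field $V_1$ crosses $\ell(x)$ in the same direction at all its points. Let $\Omega(x)$ be the component of $\mathbb R^2\setminus\ell(x)$ out of which $V_1$ points, and put

$$F(x)=\frac1M\int_{\Omega(x)}\rho\;\in(0,1).$$

This function is constant on $V_2$-orbits.

Let $c$ be an orbit of $V_1$, and let $s<s'$. By Lemma 4.2(b), $c(r)\in\Omega(c(s))$ exactly when $r<s$. The orbit $\ell(c(s'))$ therefore lies on the side of $\ell(c(s))$ opposite to $\Omega(c(s))$. The connected set $\Omega(c(s))\cup\ell(c(s))$ misses $\ell(c(s'))$ and contains $c(s)$, so it lies in $\Omega(c(s'))$. In the same way, each orbit $\ell(c(r))$ with $s<r<s'$ lies in $\Omega(c(s'))\setminus\Omega(c(s))$. Integrating $\rho$ over these orbits with Lemma 4.2(b) yields

$$F(c(s'))-F(c(s))\geq\frac1M\int_s^{s'}m(c(r))\,J(c(r))\,dr.\tag{10}$$

Thus $F$ is nondecreasing along $V_1$-orbits, with derivative at least $mJ/M$ almost everywhere. It is Borel, because in the coordinates $\Phi_t(c(s))$ it is a monotone function of $s$. Since $F\leq1$, (10) also shows that $m$ is finite almost everywhere on each $V_1$-orbit, and hence almost everywhere in the plane.

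Write the vertical chord of $K$ at abscissa $y$ as $[b(y),\,b(y)+w(y)]$. For $0<\tau<1$, let $\xi(\tau)$ be the abscissa with a fraction $\tau$ of the area of $K$ to its left. Then $\xi$ is continuously differentiable, with $\xi'=|K|/w(\xi)$. Define

$$T_1=\xi(F),\qquad T_2=b(T_1)+w(T_1)H,$$

so that $(T_1,T_2)\in K$. By (10) and (9), Lemma 4.3 applies to $T_1$ along $V_1$ and to $T_2$ along $V_2$, with

$$g_1=\frac{|K|\,mJ}{M\,w(T_1)},\qquad g_2=\frac{w(T_1)\,\rho}{m}.$$

Here both functions are set to zero where $m=\infty$. Almost everywhere, $g_1g_2=|K|J\rho/M$. The arithmetic–geometric mean inequality and $p^2J\geq\rho$ give

$$E_\theta h_K(S)\geq E_\theta(T_1S_1+T_2S_2)\geq\int p\,(g_1+g_2)\geq2\sqrt{\frac{|K|}{M}}\int\sqrt{p^2J\rho}\;\geq\;2\sqrt{|K|M}.$$

This proves (7).

Lemma 4.3 with $T=\pm1$ and $g=0$ shows that $E_\theta S=0$. Suppose $S$ were confined to a line. Centred rectangles of fixed width along that line and growing length across it would send the right side of (7) to zero, although $\Lambda_a(\theta)>0$. Hence $K_\theta$ exists, and (7) with $K=K_\theta$ gives $\Lambda_a(\theta)\leq|K_\theta|$.

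If $I=I(\theta)$ is finite, it is therefore nonsingular. Take $K$ to be the image of the unit disc under $I^{-1/2}$. Then $|K|=\pi/\sqrt{\det I}$ and $\{E_\theta h_K(S)\}^2\leq E_\theta|I^{-1/2}S|^2=2$. The last claim follows from (6). ∎

The assumption on the sample space cannot be dropped. On the punctured complex plane, let $X=\theta U$ with $U$ standard bivariate normal. This association is regular and satisfies (T). The model depends only on $|\theta|$, so $\det I(\theta)=0$, while $\Lambda_a(\theta)>0$.

## 5 Sharpness of the information bound

### 5.1 Prescribing the velocity

By (3), the accuracy at $\theta_0$ depends on the association only through $V_{\theta_0}$. The next lemma, valid in every dimension, turns a perturbation of this matrix field into a global association.

**Lemma 5.1.** *Let $a$ be regular and let $\theta_0\in\Theta$. Let $Y$ be a smooth, compactly supported $d\times d$ matrix field on $\mathcal X$ whose columns satisfy $\operatorname{div}(p_{\theta_0}Y_k)=0$. Suppose that $V_{\theta_0}+sY$ is everywhere nonsingular for all $s\in[0,1]$. Then the model has a regular association that equals $a$ outside a compact subset of $\Theta\times\mathcal U$ and has velocity $V_{\theta_0}+Y$ at $\theta_0$.*

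*Proof.* Pull the columns $Y_k$ back to fields $\tilde Y_k$ on $\mathcal U$ through $a(\theta_0,\cdot)$. For $\zeta\in\mathbb R^d$, the time-one map $\Psi_\zeta$ of $\sum_k\zeta_k\tilde Y_k$ preserves $P_U$.

For small $\delta$, choose a smooth $\chi:\Theta\to[0,1]$ that equals one near $\theta_0$, vanishes for $|\theta-\theta_0|\geq\delta$, and satisfies $|\theta-\theta_0|\,|\nabla\chi|\leq\delta$. A fixed smooth step of slope at most one, evaluated at $\delta\log(\delta/|\theta-\theta_0|)$, will do. Put

$$\zeta(\theta)=\chi(\theta)(\theta-\theta_0),\qquad a'(\theta,u)=a\big(\theta,\Psi_{\zeta(\theta)}(u)\big).$$

This association generates the same model, is a diffeomorphism in $u$, and has the required velocity at $\theta_0$.

We have $|\zeta|\leq\delta$ and $D\zeta=\chi I+O(\delta)$. On the compact set where $a'$ can differ from $a$, it follows that

$$D_\theta a'(\theta,u)=\{V_{\theta_0}+\chi(\theta)Y\}\big(a(\theta_0,u)\big)+O(\delta).$$

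This is nonsingular for small $\delta$. Lemma 2.2, applied to $a(\cdot,u)^{-1}\circ a'(\cdot,u)$, shows that $a'$ is regular. ∎

### 5.2 Location families

Let $K\subset\mathbb R^2$ be a convex body with smooth boundary and the origin in its interior. Let $\varrho(z)=\inf\{t>0:z\in tK\}$ be its gauge.

**Theorem 5.2 (Exact supremum).** *Let $p_\theta(x)=g\{\varrho(x-\theta)\}$, $\theta\in\mathbb R^2$, be a smooth density, with $g$ positive and nonincreasing. For each $\theta$,*

$$\sup_a\Lambda_a(\theta)=|K_\theta|=|K|\Big(\int_0^\infty g\Big)^2,$$

*where the supremum runs over regular associations for the model that satisfy (T) at $\theta$. It is approached by associations that equal $\theta+u$ outside a compact set. Moreover, the constant $1/(2\pi)$ in Theorem 4.1 cannot be reduced.*

*Proof.* Write $z=x-\theta$ and $f=g\circ\varrho$. We use the identities $\int\phi(\varrho(z))\,dz=2|K|\int_0^\infty\phi(t)\,t\,dt$ and $h_K(\nabla\varrho)=1$. Since $S=-(g'/g)\nabla\varrho$,

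$$E_\theta h_K(S)=-2|K|\int_0^\infty t\,g'(t)\,dt=2|K|\int_0^\infty g.$$

In particular, $E_\theta|S|<\infty$. Theorem 4.1 and (6) give $\sup_a\Lambda_a(\theta)\leq|K_\theta|\leq|K|(\int g)^2$.

For the reverse inequality, let $\beta\geq0$ be smooth and compactly supported in $(0,\infty)$, with $g+\beta'>0$. Put

$$Z(z)=\frac{\beta(\varrho(z))}{\varrho(z)}\,z,\qquad Y=f^{-1}\operatorname{adj}(DZ).$$

The columns of the adjugate of a derivative are divergence-free. The eigenvalues of $DZ$ are $\beta'$ and $\beta/\varrho$, so

$$f^2\det(I_2+sY)=\det(fI_2+sDZ)=(g+s\beta')(g+s\beta/\varrho)>0,\qquad0\leq s\leq1.$$

Apply Lemma 5.1 to the additive association. Since $\int\beta'\beta=0$, the resulting association has

$$\Lambda_{a'}(\theta)=2|K|\int_0^\infty(g+\beta')(tg+\beta)\,dt\;\geq\;2|K|\int_0^\infty g\beta\,dt.$$

Let $\bar g(t)=\int_t^\infty g$, and take $\beta(t)=\chi(t)\,\kappa(\bar g(t))$. Here $\chi$ and $\kappa$ are smooth, nondecreasing and zero near the origin, with $\chi\leq1$ and $\kappa'<1$. Then $\beta$ has the required properties. Let $\chi\to1$ and $\kappa(t)\to t$ pointwise on $(0,\infty)$. By dominated convergence, the lower bound tends to $2|K|\int g\bar g=|K|(\int g)^2$.

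For the last claim, let $K$ be the unit disc and $g(t)\propto\exp(-\sqrt{\delta^2+t^2})$. Then $|S|\leq1$, so $\sqrt{\det I}\leq1/2$. As $\delta\to0$, we have $\int g\to1/(2\pi)$, and the supremum tends to $1/(4\pi)$. ∎

**Example (continued).** For the standard normal model, $\int g=(8\pi)^{-1/2}$. The supremum is $1/8$, which is $\pi/2$ times the accuracy of the usual association.

### 5.3 Three or more parameters

A third dimension allows the velocity to oscillate in a direction orthogonal to two of its columns. This is enough to destroy the bound.

**Proposition 5.3.** *Let $a$ be regular with $d\geq3$, and let $\theta_0\in\Theta$. Among regular associations $a'$ for the same model that equal $a$ outside a compact set, the supremum of $\Lambda_{a'}(\theta_0)$ is infinite.*

*Proof.* Work at $\theta_0$. Put $A=pV$, with columns $A_k$, and fix a point $x_0$. Let $C$ be the constant matrix with columns $A_2(x_0),-A_1(x_0),0,\ldots,0$. The ratio $\det(A(x)+tC)/\det A(x)$ is a quadratic in $t$ with continuous coefficients, and it equals $1+t^2$ at $x_0$. On a small ball around $x_0$, it is therefore at least $(1+t^2)/2$ for all $t$. Let $\chi\not\equiv0$ be smooth and supported in this ball.

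Choose a unit vector $e$ orthogonal to the columns $C_k$. For $M>0$, put $\psi=M\lambda^{-1}\chi\sin(\lambda e\cdot x)$ and

$$pY_k=(e\cdot\nabla\psi)\,C_k-(C_k\cdot\nabla\psi)\,e.$$

These fields are divergence-free, and $pY=M\chi\cos(\lambda e\cdot x)\,C+O(\lambda^{-1})$. Lemma 5.1 applies for large $\lambda$. By (3) and the Riemann–Lebesgue lemma,

$$\liminf_{\lambda\to\infty}\Lambda_{a'}(\theta_0)\geq\frac{M^2}{4}\int\chi^2p^2J.$$

Since $M$ is arbitrary, the result follows. ∎

## 6 Example: a bivariate normal mean

Let $X\sim N_2(\theta,I_2)$, with Lebesgue parameter volume. Write $\phi$ for the standard normal density on the line, and put $f(z)=\phi(z_1)\phi(z_2)$.

### 6.1 The range of the ceiling

Theorem 3.1 makes no claim about (T). In this model, an explicit family shows that the ceiling can be arbitrarily low, or arbitrarily high, even with bounded velocity. In the spirit of Tukey's example, it moves the residual by a parameter-dependent transformation that preserves its law.

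Let $k$ be a smooth positive density equal to $\phi$ outside a compact set. Let $\chi:\mathbb R\to[0,1]$ be smooth with compact support. Define

$$\psi(z)=\chi(z_1)\phi(z_1)\int_{-\infty}^{z_2}(k-\phi),\qquad W=f^{-1}(\partial_2\psi,-\partial_1\psi).$$

The field $W$ has compact support, and its flow $\Phi_t$ preserves the normal law. Thus $a(\theta,u)=\theta+\Phi_{\theta_1}(u)$ generates the model and has bounded velocity.

With $z=x-\theta$, the pivot is $\Phi_{-x_1}\{\Phi_{z_1}(z)\}$. The Jacobian of $z\mapsto\Phi_{z_1}(z)$ relative to the normal law is $1+W_1=q/f$, where

$$q(z)=\phi(z_1)\big[\{1-\chi(z_1)\}\phi(z_2)+\chi(z_1)k(z_2)\big]>0.$$

By Lemma 2.2 the association is regular, and $r_x(\theta)=q(x-\theta)$.

**A low ceiling.** We have $\int\sqrt q\leq(\int\sqrt\phi)\{\int\sqrt{(1-\chi)\phi}+\int\sqrt k\}$. Take $\chi=1$ on a long interval. Take $k$ to be a narrow spike plus a function that is at most $\phi$ and very small on a long interval. By (4), the loss of the ceiling is then as small as we please, uniformly in $x$.

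**A high ceiling.** Take $\chi=1$ on $[-2,2]$ and $k=0.45/M$ on $[-M,M]$. The rectangle $[-2,2]\times[-M,M]$ has $q$-mass above $0.85$, and $q\leq0.18/M$ on it. Every compatible cut of level $\alpha\leq1/2$ therefore has area at least $M$, and every compatible contour has loss at least $M/2$. The usual valid contour has loss $2\pi$. The improvement of a valid IM over the ceiling, observed numerically by Raner (2026b) in a scalar model, can thus be arbitrarily large at every observation.

### 6.2 Limits on proximity

Following Raner (2026a), proximity can be assessed by the upper expectation of a loss. The quadratic Choquet risk of a contour is

$$E_\theta\int_0^\infty\sup\{\pi_X(\vartheta):|\vartheta-\theta|^2>t\}\,dt.$$

**Corollary 6.1.** *Let $a$ be any regular association for $N_2(\theta,I_2)$ that satisfies (T) at every $\theta$. Let $\pi_x$ be an auxiliary-compatible family of contours, such as the ceiling.*

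*(i) For every $\theta$ and $\varepsilon>0$,*

$$E_\theta R_X\{\vartheta:|\vartheta-\theta|\leq\varepsilon\}\leq\frac{\pi\varepsilon^2}{8}\,e^{\sqrt\varepsilon+\varepsilon^2/2}+e^{-1/(2\varepsilon)}.$$

*(ii) The quadratic Choquet risk exceeds $1/3$ at every $\theta$.*

*(iii) If $C_\alpha(x)$ lies within distance $t$ of $x$ for every $x$, then $(1-\alpha)e^{-t^2/2}\leq\pi/4$. For $\alpha=0.05$, this forces $t>0.61$.*

*Proof.* By Tonelli's theorem and the bound $\Lambda_a\leq1/8$, every Borel function $h\geq0$ satisfies

$$\iint h(\vartheta)\,p_\vartheta(x)\,R_x(d\vartheta)\,dx\leq\frac18\int h.\tag{11}$$

Let $X\sim P_\theta$, and put $Z=X-\theta$. Let $D$ be a draw from $R_X$ minus $\theta$. Then (11) becomes

$$E\big\{h(D)\,e^{D\cdot Z-|D|^2/2}\big\}\leq\frac18\int h.$$

For (i), let $h$ be the indicator of the disc of radius $\varepsilon$. When $|D|\leq\varepsilon$ and $|Z|\leq\varepsilon^{-1/2}$, the exponential is at least $e^{-\sqrt\varepsilon-\varepsilon^2/2}$. The event $|Z|>\varepsilon^{-1/2}$ has probability $e^{-1/(2\varepsilon)}$.

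For (ii), (2) shows that the risk is at least $m=E|D|^2$, which we may assume finite. Take $h(y)=e^{-|y|^2/m}$. The Jensen and Cauchy–Schwarz inequalities give

$$\exp(-1-\sqrt{2m}-m/2)\leq\pi m/8.$$

If $m\leq1/3$, the left side exceeds $e^{-2}>0.135$, while the right side is below $0.131$. Hence $m>1/3$.

For (iii), take $h$ in (11) to be the indicator of the disc of radius $M+t$, and restrict the outer integral to $|x|\leq M$. This gives $\tfrac12M^2(1-\alpha)e^{-t^2/2}\leq\pi(M+t)^2/8$. Let $M\to\infty$. ∎

Under (T), the ceiling's 95% cuts can therefore have arbitrarily small area, but they cannot shrink uniformly to the maximum likelihood estimate.

## 7 Concluding remarks

With two or more parameters, the height of the efficiency ceiling is a property of the association, and the model places no positive lower bound on it. A risk reported relative to the ceiling should be read with the association in view. In the plane, full identification and (T) still impose an information inequality on the fiducial distribution, and hence restrict every compatible contour.

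Several questions remain open. We do not know whether (T) can be removed, or whether the area of the score body is the exact supremum in every planar model. Theorem 5.2 approaches the supremum at one prescribed parameter value, and it does not determine the best accuracy attainable at all values at once. The numbers $1/3$ and $0.61$ in Corollary 6.1 are not claimed to be optimal. Finally, Theorem 4.1 averages over the data, so it leaves open how small the diameter of a cut can be at a single observation.
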